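# Exact fixed-time resource management for microgrids with price jumps over switching unbalanced digraphs

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper studies the time-varying (TV) resource management problem (RMP) of a microgrid (MG) whose agents communicate over one-way links. Zhou, Laghrouche and Ait-Amirat solved a penalized version in fixed time (FXT), for constant demand and undirected graphs. Here the original constrained problem is solved exactly in FXT, with moving costs, limits and demands, under arbitrary switching among strongly connected and possibly unbalanced digraphs. Tracking stays exact when the optimal price jumps, although all gains are constant and each agent broadcasts only six scalars. The costs must be smooth and strongly convex with bounded marginal costs, the data Lipschitz in time, the operating ranges bounded below in width, and the problem strictly feasible. Agents know their out-degrees and global bounds, and start in power balance. With a seventh scalar, an initially feasible dispatch satisfies every constraint at all times. Examples show that joint connectivity is insufficient and that the graph factor in the gain condition is unavoidable for broadcast transfer laws.

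**Keywords:** Distributed time-varying optimization; Resource management; Fixed-time convergence; Unbalanced digraphs; Discontinuous multipliers

## 1. Introduction

The generators, storage units and flexible loads of an MG must share a changing demand at least cost while respecting their operating limits. In a multi-agent system (MAS), they do so by talking to neighbors. Links appear and disappear, and many work in only one direction.

Distributed TV resource allocation has been studied mainly on undirected graphs. Bai et al. [2] obtained finite-time tracking for quadratic costs without limits, and a bounded error with limits. Zhou, Guo and Zhang [3] gave an FXT sliding-mode method for nonidentical Hessians. Xu et al. [4] treated moving limits on a fixed undirected graph. Their method uses Hessians and time derivatives, and converges in FXT between consecutive switchings of its feedforward law. Yong and Pati [5] keep coupled constraints satisfied at all times on an undirected graph and converge to a neighborhood of the optimum.

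The starting point of this paper is the work of Zhou, Laghrouche and Ait-Amirat [1]. Their Theorems 1 and 2 give FXT tracking of the minimizer of a *penalized* problem, for constant demand and switching undirected graphs with a dwell time. The original optimum is approached only asymptotically, and directed or unbalanced networks are left open.

For digraphs, the literature includes static dispatch on time-varying networks [6], prescribed-time allocation on unbalanced networks [7], and average tracking on unbalanced networks [8]. Predefined-time TV allocation is the subject of [9] and, for directed networks, of [10]. The texts of these last two papers were not available to me for a detailed comparison. I know of no published result on exact FXT tracking of the constrained TV optimum over arbitrarily switching unbalanced digraphs.

There are two obstacles. First, the argument of [1] relies on a cancellation between the two ends of each link, which fails for one-way links. Second, the optimal price can jump. When a cheap unit reaches its upper limit and a more expensive one takes over, the price crosses the gap between their marginal costs instantly. No price estimate of bounded speed can follow it, however accurately the network computes averages.

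The contributions are as follows.

1) A leaderless algorithm with six broadcast scalars tracks the constrained optimum exactly after a fixed time, including across price jumps, under Assumptions 1–4 below (Theorem 2). It uses no Hessians, time derivatives, identifiers or dwell time. Its main device is a shift of the marginal costs that closes the relevant gap in advance and leaves the optimizer unchanged.

2) Two scalars suffice when the set of optimal prices moves at a known bounded speed (Theorem 1). This covers constant demands and limits.

3) One more scalar keeps the power balance and all moving limits satisfied throughout the transient, from any feasible start (Theorem 3).

Several ingredients have precedents. Transfers based on out-degrees come from push-sum and surplus methods [11,12]. Signum laws were used to track averages in [13] and medians in [14]. Weighted sums of sorted states serve as Lyapunov functions in [15], the FXT comparison argument follows [16], and exact penalties give anytime feasibility in [17].

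Section 2 collects the tools and Section 3 states the problem. Section 4 contains the algorithm and its analysis, Section 5 gives examples, and Section 6 concludes.

## 2. Preliminaries

### 2.1. MAS Framework

Each device is run by an agent $i\in\mathcal V=\{1,\dots,N\}$, with $N\ge2$. An agent knows its own current cost, limits and demand. It sends the same message to all its out-neighbors. This message depends only on the agent's own state and data, so nothing is forwarded instantaneously over several hops.

### 2.2. Graph Theory

Let $\mathbb G$ be a family of strongly connected digraphs on $\mathcal V$ without self-loops. For a graph in $\mathbb G$, put $a_{ij}=1$ if $i$ receives from $j$, and $a_{ij}=0$ otherwise. With the out-degree $D_i=\sum_ja_{ji}$, define
$$(Lu)_i=D_iu_i-\sum_ja_{ij}u_j .$$
Then $\mathbf 1^TL=0$, and for every $S\subset\mathcal V$,
$$\sum_{i\in S}(Lu)_i=\sum_{j\in S,\,i\notin S}a_{ij}u_j-\sum_{j\notin S,\,i\in S}a_{ij}u_j .\tag{1}$$

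Write $\mathbf 1_i$ for the $i$th unit vector and $x^\pm=\max\{\pm x,0\}$. The network enters the results through
$$\Gamma=\max_{\mathbb G}\ \max_{i\ne j}\ \min\{\|v\|_\infty: Lv=\mathbf 1_i-\mathbf 1_j\},$$
$$q=1+\max_{\mathbb G}\sum_i\Big(\sum_ja_{ij}-D_i\Big)^+,\qquad A=\sum_{k=0}^{N-2}q^k .$$
Lemma 2 shows that $\Gamma\le A$. For balanced graphs $A=N-1$. In general $q\le N^2$, so these constants can be bounded from $N$ alone.

### 2.3. Definitions and Lemmas

Let $\operatorname{Sgn}(x)=\{\operatorname{sign}x\}$ for $x\neq0$ and $\operatorname{Sgn}(0)=[-1,1]$. Fix $\beta>1$ and $\mu,\Lambda>0$. Let $\operatorname{sat}$ be the projection onto $[-\Lambda,\Lambda]$, and set
$$\operatorname{sig}^\beta(x)=|x|^\beta\operatorname{sign}x,\qquad \psi(x)=\mu\operatorname{sig}^\beta(x-\operatorname{sat}x),$$
$$\Theta(a,b)=\frac{\beta}{\beta-1}\,\frac1a\Big(\frac ab\Big)^{1/\beta},\qquad \mathcal T(a)=\frac{2\Lambda}{a}+\Theta(a,2^{1-\beta}\mu).$$
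Both $\Theta$ and $\mathcal T$ decrease to zero as $a\to\infty$.

**Definition 1.** A *solution* of a system containing $\operatorname{Sgn}$ is a locally absolutely continuous (AC) trajectory, together with measurable selections of the $\operatorname{Sgn}$ terms, that satisfies the equations almost everywhere (a.e.).

The systems below are affine in these selections. Their right-hand sides are nonempty, compact and convex, measurable in time, upper semicontinuous in the state, and bounded on bounded sets. Such an inclusion has a solution from every initial state, which can be continued as long as it stays bounded [18, §7]. Filippov solutions are included, and all results hold for *every* solution.

The derivative of an AC function vanishes a.e. on each level set. Two consequences will be used repeatedly:

- The derivative of a maximum of finitely many AC functions equals, a.e., that of each function attaining the maximum.
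- If $\dot x=v-\psi(x)$ with $|v|\le k$, then $\operatorname{sat}x$ is $k$-Lipschitz.

**Lemma 1.** *Let $a,b>0$ and $m\ge0$.*

*(a) If $y>0$ is AC on an interval and $\dot y\le-a-b((y-m)^+)^\beta$ a.e., the interval is shorter than $m/a+\Theta(a,b)$. Hence, if an AC function satisfies this inequality a.e. on $\{t\ge t_0:y>0\}$, then $y\le0$ from time $t_0+m/a+\Theta(a,b)$ on.*

*(b) Let $\alpha(t)\ge-\Lambda$ be $\kappa$-Lipschitz and let $k>\kappa$. If $x$ is AC and $\dot x\le-k-\psi(x)$ a.e. on $\{t\ge t_0:x>\alpha\}$, then $x\le\alpha$ from time $t_0+\mathcal T(k-\kappa)$ on. The mirror statement holds for a lower barrier $\alpha\le\Lambda$.*

**Proof.** (a) The length is less than $m/a+\int_0^\infty ds/(a+bs^\beta)$. Splitting the integral at $(a/b)^{1/\beta}$ bounds it by $\Theta(a,b)$. A function that decreases whenever it is positive cannot become positive again.

(b) Put $y=x-\alpha$. Where $y>0$, we have $x>-\Lambda$ and $x-\Lambda\ge y-2\Lambda$, so $\psi(x)\ge\mu((y-2\Lambda)^+)^\beta$. Apply (a). □

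**Lemma 2.** *The following hold for every graph in $\mathbb G$.*

*(a) If $(Ly)_i=0$ whenever $y_i<0$, then either $y\ge0$ or all entries of $y$ are negative.*

*(b) If the agents are labeled so that $0=y_1\le\dots\le y_N$, then*
$$\sum_{k=1}^{N-1}q^{N-1-k}\sum_{i>k}(Ly)_i\ge y_N .$$

*(c) The equation $Lv=\mathbf 1_i-\mathbf 1_j$ has a solution in $[0,A]^N$.*

*(d) For disjoint nonempty $S_+,S_-\subset\mathcal V$, there is $\eta\in[0,1]^N$, equal to $1$ on $S_+$ and $0$ on $S_-$, such that $\zeta=L^T\eta$ is nonnegative on $S_+$, nonpositive on $S_-$ and zero elsewhere. Moreover,*
$$1/\Gamma\le\|\zeta\|_1\le N^2,\qquad \sum_{j\in S_+}\zeta_j\ge1/A .$$

**Proof.** (a) Suppose $S=\{i:y_i<0\}$ is nonempty and proper. Some edge leaves $S$, so the right side of (1) is negative for $u=y$. The left side is zero, a contradiction.

(b) Let $n_{\rm out}\ge1$ and $n_{\rm in}$ count the edges leaving and entering $\{k+1,\dots,N\}$. Then $n_{\rm in}-n_{\rm out}\le q-1$, and (1) gives
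$$\sum_{i>k}(Ly)_i\ge n_{\rm out}(y_{k+1}-y_k)-(n_{\rm in}-n_{\rm out})y_k\ge y_{k+1}-qy_k .$$
The weighted sum telescopes to $y_N$.

(c) The matrix $L$ is singular. By (a) applied to $\pm y$, every nonzero $y\in\ker L$ has entries of one strict sign. So the kernel is spanned by a positive vector, and the range is $\mathbf 1^\perp$. Take any solution $v$ and add a kernel vector so that $\min_kv_k=0$. Every partial sum of $Lv$ is at most $1$, so (b) gives $\max_kv_k\le A$.

(d) Let $\eta_j$ be the probability that the simple random walk from $j$ along the edges visits $S_+$ before $S_-$. The formula $\zeta_j=\sum_ia_{ij}(\eta_j-\eta_i)$ gives the sign pattern and the upper bound. For $i\in S_+$, $j\in S_-$ and $Lv=\mathbf 1_i-\mathbf 1_j$, we have $\zeta^Tv=\eta_i-\eta_j=1$. Choosing $\|v\|_\infty\le\Gamma$ gives the first lower bound, and choosing $v$ as in (c) gives the second. □

## 3. Problem Formulation

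Agent $i$ has a net output $P_i$, a cost $C_i$ and a local demand $d_i$. The TV RMP is problem (8) of [1], with the demand now allowed to move:
$$\begin{aligned}\min_P\ &\sum_iC_i(P_i,t)\\ \text{s.t. }&\sum_iP_i=\sum_id_i(t),\qquad P_i^{\min}(t)\le P_i\le P_i^{\max}(t),\quad i\in\mathcal V.\end{aligned}\tag{2}$$
Denote its minimizer by $P^*(t)$ and the marginal costs by $\xi_i(p,t)=\partial C_i(p,t)/\partial p$. The goal is to have $P(t)=P^*(t)$ for all $t\ge T$, with $T$ independent of the initial state and the switching signal.

## 4. Main Results

### 4.1. Design of the FXT Distributed Algorithm

**Assumption 1.** The graph is a measurable function of time with values in $\mathbb G$. Each agent knows its current out-degree.

**Assumption 2.** The functions $d_i$ and $P_i^{\min}<P_i^{\max}$ are $\ell$-Lipschitz, and $\sum_iP_i^{\min}<\sum_id_i<\sum_iP_i^{\max}$ at every time.

**Assumption 3.** There are constants $\omega,G>0$ and $\theta\ge0$ with the following properties. On a closed interval $J_i$ containing all operating ranges of agent $i$, the cost $C_i(\cdot,t)$ is differentiable and $\omega$-strongly convex, and $\xi_i$ is $\theta$-Lipschitz in $t$. Also, $|\xi_i(p,t)|\le G$ for $P_i^{\min}(t)\le p\le P_i^{\max}(t)$.

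**Assumption 4.** Each $\xi_i(\cdot,t)$ is $H$-Lipschitz on $J_i$, and $P_i^{\max}-P_i^{\min}\ge\Delta>0$.

Set
$$\Lambda=4G,\qquad K=8G/\Delta,\qquad \rho_0=N(\theta/\omega+2\ell).$$
Let $\xi_i^{\min}(t)<\xi_i^{\max}(t)$ be the marginal costs at the two limits, and let $P_i^{\rm mid}(t)$ be the midpoint of the limits. The *response* of agent $i$ to a price $\lambda$ is
$$r_i(\lambda,t)=\arg\min\{C_i(p,t)-\lambda p:\ P_i^{\min}(t)\le p\le P_i^{\max}(t)\}.$$
It equals $P_i^{\min}$ exactly when $\lambda\le\xi_i^{\min}$, and $P_i^{\max}$ exactly when $\lambda\ge\xi_i^{\max}$. In between it is the inverse of $\xi_i(\cdot,t)$.

The algorithm consists of three copies of one building block. A *block with speed $k$* has a mismatch $e\in\mathbb R^N$ and a value $\nu\in\mathbb R^N$, related by
$$\begin{aligned}&\sigma_i\in\operatorname{Sgn}(e_i),&&\tau_i\in\operatorname{Sgn}\Big(\sum_ja_{ij}(t)(\nu_j-\nu_i)\Big),\\ &u_i=\gamma\sigma_i+\mu\operatorname{sig}^\beta(e_i),&&v_i=k(3\sigma_i+2\tau_i),\qquad \dot\nu_i=v_i-\psi(\nu_i).\end{aligned}\tag{3}$$
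For each block, agent $i$ broadcasts the two scalars $u_i$ and $\nu_i$.

*Price block.* This block has speed $c$ and produces the dispatch:
$$P_i=d_i+z_i,\qquad \dot z=-L(t)u,\qquad R_i=r_i(\operatorname{sat}\nu_i+o_i,t),\qquad e_i=P_i-R_i .\tag{4}$$
The offsets $o_i$ are defined in (8). The initial dispatch is assumed to be balanced, that is, $\sum_iz_i(0)=0$. Since $\mathbf 1^TL=0$, it stays balanced. All other initial states are arbitrary.

*Position filter.* Each agent keeps a rate-limited record of where it operates within its range:
$$\dot\chi_i\in-c_1\operatorname{Sgn}\big(\chi_i-\operatorname{sat}(K(R_i-P_i^{\rm mid}))\big)-\psi(\chi_i).\tag{5}$$
From it the agent forms two signals with values in $[-G,G]$:
$$b_i^{(1)}=\max\{-G,\ \xi_i^{\max}-(\operatorname{sat}\chi_i)^-\},\qquad b_i^{(2)}=\max\{-G,\ -\xi_i^{\min}-(\operatorname{sat}\chi_i)^+\}.\tag{6}$$

*Gap blocks.* Two blocks with speed $c_3$, indexed by $n=1,2$, track $\max_ib_i^{(n)}$. Their mismatches are states governed by
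$$\begin{aligned}\dot e^{(n)}&=-L(t)u^{(n)}+\varphi^{(n)}-v^{(n)}-\mu\operatorname{sig}^\beta(e^{(n)}),\\ \varphi_i^{(n)}&\in c_2\big(N\operatorname{Sgn}(b_i^{(n)}-\nu_i^{(n)})+N-1\big).\end{aligned}\tag{7}$$
The offsets are
$$o_i=\min\big\{(-\operatorname{sat}\nu_i^{(1)}-\operatorname{sat}\nu_i^{(2)})^+,\ (\operatorname{sat}\chi_i)^-\big\}.\tag{8}$$

**Remark 1.** The weights $3$ and $2$ in (3) serve two purposes. Because $3>2$, the mismatch decides the direction in which an agreed value moves. Because $3<2+2$, the values reach agreement once the $\sigma_i$ lie in an interval of length close to one. Lemma 5 shows that the transfers $-Lu$ bring this about.

**Remark 2.** When every unit is near a limit, $\max_ib_i^{(1)}$ is the highest price needed to fill the nearly full units, and $-\max_ib_i^{(2)}$ is the lowest price that starts a nearly idle unit. The offset pays the difference to the nearly idle units. The gap is therefore closed before the demand reaches it.

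**Lemma 3** (Optimal prices)**.** *Let Assumptions 2 and 3 hold, and put $F_0(\lambda,t)=\sum_i(r_i(\lambda,t)-d_i(t))$.*

*(a) Each $r_i-d_i$ is nondecreasing and $1/\omega$-Lipschitz in $\lambda$, and $\rho_0/N$-Lipschitz in $t$.*

*(b) The zeros of $F_0(\cdot,t)$ form a nonempty closed interval $I(t)\subset(-G,G)$, and $r(\lambda,t)=P^*(t)$ for $\lambda\in I(t)$.*

*(c) Each $P_i^*-P_i^{\rm mid}$ is $3\rho_0$-Lipschitz.*

*(d) If demands and limits are constant, the endpoints of $I(t)$ are $\theta$-Lipschitz.*

**Proof.** (a) Let $\tilde r_i(\lambda,t)$ minimize $C_i(p,t)-\lambda p$ over $J_i$. By strong convexity it is nondecreasing and $1/\omega$-Lipschitz in $\lambda$. The bound on the variation of $\xi_i$ gives
$$\tilde r_i(\lambda-\theta|t-s|,s)\le\tilde r_i(\lambda,t)\le\tilde r_i(\lambda+\theta|t-s|,s).\tag{9}$$
The claim follows because $r_i$ is $\tilde r_i$ clipped to the limits.

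(b) Assumption 2 gives $F_0(-G,t)<0<F_0(G,t)$. At a zero $\lambda$, the vector $r(\lambda,t)$ is feasible and minimizes the Lagrangian, so it is the unique optimizer.

(c) Put $f_i=r_i-d_i$, and take $\lambda\in I(t)$ and $\lambda'\in I(s)$. By (a), $\|f(\lambda,t)-f(\lambda,s)\|_1\le\rho_0|t-s|$. By monotonicity,
$$\|f(\lambda,s)-f(\lambda',s)\|_1=|F_0(\lambda,s)|\le\rho_0|t-s| .$$
Thus $P_i^*-d_i$ is $2\rho_0$-Lipschitz, and $d_i-P_i^{\rm mid}$ has Lipschitz constant $2\ell\le\rho_0$.

(d) Now (9) also holds for $r_i$. Summing over $i$ and using the intermediate value theorem places every point of $I(t)$ within $\theta|t-s|$ of $I(s)$, and conversely. □

**Lemma 4** (Offsets preserve the optimizer)**.** *Let Assumptions 2 and 3 hold. Fix $t$ and any $\chi\in\mathbb R^N$, and suppose that*
$$o_i=\min\{g,(\operatorname{sat}\chi_i)^-\},\qquad g=\big(-\max_jb_j^{(1)}-\max_jb_j^{(2)}\big)^+ .\tag{10}$$
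*If $\sum_ir_i(\lambda+o_i,t)=\sum_id_i(t)$, then $r_i(\lambda+o_i,t)=P_i^*(t)$ for all $i$.*

**Proof.** The case $g=0$ is Lemma 3(b). If $g>0$, then for every $i$,
$$g\le-b_i^{(1)}-b_i^{(2)}\le\xi_i^{\min}-\xi_i^{\max}+|\operatorname{sat}\chi_i|<|\operatorname{sat}\chi_i| .$$
Put $\alpha=\max_jb_j^{(1)}$. The agents fall into two classes:

- If $\chi_i>0$, then $o_i=0$ and $\xi_i^{\max}=b_i^{(1)}\le\alpha$.
- If $\chi_i<0$, then $o_i=g$ and $\xi_i^{\min}=-b_i^{(2)}\ge\alpha+g$.

If $\lambda\le\alpha$, the second class is at its lower limits at both prices $\lambda$ and $\lambda+g$. Hence $r_i(\lambda+o_i,t)=r_i(\lambda,t)$ for all $i$. If $\lambda>\alpha$, the first class is at its upper limits at both prices, so $r_i(\lambda+o_i,t)=r_i(\lambda+g,t)$ for all $i$. In either case Lemma 3(b) applies. □

### 4.2. Convergence Analysis

Two lemmas come first. One treats a general block, and the other treats the price block.

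**Lemma 5.** *Let Assumption 1 hold. Consider a block (3) whose mismatch satisfies*
$$\dot e=-L(t)u+w-\iota\mu\operatorname{sig}^\beta(e),\qquad \|w(t)\|_1\le W,\quad \iota\in\{0,1\}.\tag{11}$$
*Suppose $\delta:=\Gamma W/\gamma<1/3$, and put*
$$T_0(k)=\Theta\Big(\frac\gamma\Gamma-2W,\ \frac{\mu}{A(2N)^\beta}\Big)+\mathcal T\big(k(1-3\delta)\big).$$
*Then $e$ and $\nu$ are bounded on bounded time intervals. At each $t\ge T_0(k)$, all $\nu_i$ are equal and $\|e\|_1=|E|$, where $E=\sum_ie_i$. For a.e. such $t$, all $v_i$ have a common value $v$, with $v\ge k$ if $E>0$ and $v\le-k$ if $E<0$.*

**Proof.** Put $x=e^+$ and $M=\sum_ix_i$. Let $S_+$, $S_-$ and $Z$ be the sets of agents with positive, negative and zero mismatch. Almost everywhere, $\dot e_i=\dot x_i=0$ for $i\in Z$.

*Step 1: boundedness.* For a.e. $t$,
$$\dot x_i\le-(Lu^+)_i+|w_i| .\tag{12}$$
Indeed, if $u_i\ge0$, then $e_i\ge0$ and $\dot x_i=\dot e_i$, so (12) follows from (11). If $u_i<0$, then $\dot x_i=0$ and the right side is nonnegative. Summing gives $\dot M\le W$, and the same holds for $e^-$. The values $\nu_i$ are bounded because $|v_i|\le5k$ and $\psi$ is restoring.

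*Step 2: opposite signs disappear.* Call a time *mixed* if $S_+$ and $S_-$ are both nonempty. At a.e. mixed time, take $\eta$ and $\zeta$ from Lemma 2(d) for the current graph. Since $u_i\ge\gamma$ on $S_+$ and $u_i\le-\gamma$ on $S_-$,
$$\dot M=\eta^T\dot e\le-\zeta^Tu+W\le-\gamma/\Gamma+W<0.\tag{13}$$
This is a pointwise estimate. The vector $\eta$ is never differentiated, so switching has no effect on it.

The same estimate holds for $\sum_ie_i^-$. At an unmixed time one of these two sums is zero, and both decrease on mixed intervals. Hence no mixed time follows an unmixed one.

To bound the initial mixed interval, let $Q_j$ be the sum of the $N-j$ largest entries of $x$, and set
$$Y=M+\frac1A\sum_{j=1}^{N-1}q^{N-1-j}Q_j\ \le\ 2M\ \le\ 2N\max_ix_i .$$
At a mixed time, label the agents so that $0=u_1^+\le\dots\le u_N^+$. This also sorts $x$, because $x_i>x_j$ implies $u_i^+>u_j^+$. Thus $\dot Q_j=\sum_{i>j}\dot x_i$ a.e. Combining (12), (13) and Lemma 2(b) gives
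$$\dot Y\le-\frac\gamma\Gamma+2W-\frac{u_N^+}{A}\le-\Big(\frac\gamma\Gamma-2W\Big)-\frac{\mu}{A(2N)^\beta}Y^\beta .$$
By Lemma 1(a), no time is mixed once the first term of $T_0(k)$ has elapsed. From then on $\|e\|_1=|E|$.

*Step 3: the relay outputs are close.* At a.e. unmixed time,
$$|\sigma_i-\sigma_j|\le1+\delta\quad\text{for all }i,j.\tag{14}$$
To prove this, assume by symmetry that $e\ge0$. On $Z$, equation (11) reads $(Lu)_i=w_i$. Choose $p\in S_+$ if possible. Otherwise choose any $p$, and note that then $\sum_iw_i=0$. By the definition of $\Gamma$, there is $\bar u$ with
$$L\bar u=\sum_{i\in Z}w_i(\mathbf 1_i-\mathbf 1_p),\qquad\|\bar u\|_\infty\le\Gamma W=\delta\gamma .$$
The vector $y=u-\bar u$ is positive on $S_+$, and $Ly$ vanishes on $Z$. Lemma 2(a) leaves two cases. If $y\ge0$, all $\sigma_i$ lie in $[-\delta,1]$. If all entries of $y$ are negative, then $Z=\mathcal V$ and all $\sigma_i$ lie in $[-1,\delta]$. Both cases give (14).

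*Step 4: agreement.* Let $X=\max_i\nu_i-\min_i\nu_i$, and suppose $X>0$. By strong connectivity, some maximizer $i$ receives from a non-maximizer, so $\tau_i=-1$. Likewise some minimizer $j$ has $\tau_j=1$. We also have $\operatorname{sig}^\beta(a)-\operatorname{sig}^\beta(b)\ge2^{1-\beta}(a-b)^\beta$ for $a\ge b$. So, at a.e. unmixed time with $X>0$,
$$\dot X=\dot\nu_i-\dot\nu_j\le3k(1+\delta)-4k-2^{1-\beta}\mu\big((X-2\Lambda)^+\big)^\beta .$$
Lemma 1(a) gives $X=0$ for $t\ge T_0(k)$, and the $v_i$ then agree a.e. If $E>0$, some $\sigma_i$ equals $1$, so $v\ge3k-2k=k$. The case $E<0$ is symmetric. □

Along a given solution the offsets are functions of time. Define
$$f_i(\lambda,t)=r_i(\lambda+o_i(t),t)-d_i(t),\qquad F=\sum_if_i .$$

**Lemma 6.** *Let Assumptions 1–3 hold, and let $\sum_iz_i(0)=0$. Suppose each $f_i$ is $\rho/N$-Lipschitz in $t$, $W\ge\rho+5Nc/\omega$, and $\gamma>3\Gamma W$. Let $t_0\ge T_0(c)$. Suppose that, for $t\ge t_0$, the offsets lie in $[0,2G]$ and every zero $\lambda$ of $F(\cdot,t)$ satisfies $r_i(\lambda+o_i,t)=P_i^*(t)$ for all $i$.*

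*(a) For $t\ge t_0+2\mathcal T(c)$, we have $\|P-R\|_1=\|R-P^*\|_1\le2\Lambda\rho/c$.*

*(b) If the smallest and largest zeros of $F(\cdot,t)$ are $\kappa$-Lipschitz on $[t_0,\infty)$, with $\kappa<c$, then $P=R=P^*$ for $t\ge t_0+\mathcal T(c-\kappa)$.*

**Proof.** We have $e_i=z_i-f_i(\operatorname{sat}\nu_i,t)$, and $\operatorname{sat}\nu_i$ is $5c$-Lipschitz. So (11) holds with $\iota=0$, and Lemma 5 applies.

For $t\ge t_0$, write $\nu$ for the common value. Then $E=-F(\operatorname{sat}\nu,t)$. Lemma 5 and the monotonicity of the responses give
$$\|P-R\|_1=|E|=\|R-P^*\|_1,\tag{15}$$
and, almost everywhere,
$$\dot\nu\ge c-\psi(\nu)\ \text{ if }E>0,\qquad \dot\nu\le-c-\psi(\nu)\ \text{ if }E<0.\tag{16}$$
Since $\Lambda=4G$ and $o_i\in[0,2G]$, we also have $F(-\Lambda,t)<0<F(\Lambda,t)$.

(a) Lemma 1(b) with the barriers $\pm\Lambda$ gives $|\nu|\le\Lambda$ from time $t_0+\mathcal T(c)$ on. Let $t\ge t_0+2\mathcal T(c)$ and suppose $E(t)>0$. If $E$ were positive throughout $[t-2\Lambda/c,t]$, then (16) would force $\nu(t)=\Lambda$, where $E<0$. So this interval contains a last time $s$ with $E(s)=0$. Since $\nu(t)\ge\nu(s)$,
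$$E(t)\le-F(\nu(s),t)\le\rho(t-s)\le2\Lambda\rho/c .$$
The case $E(t)<0$ is symmetric. Now use (15).

(b) By (16) and Lemma 1(b), $\nu$ lies between the two extreme zeros from time $t_0+\mathcal T(c-\kappa)$ on. Then $E=0$, and (15) gives the claim. □

#### 4.2.1. Lipschitz Price Case

When the price does not jump, the price block alone is enough.

**Theorem 1.** *Let Assumptions 1–3 hold. Run (3)–(4) with $o\equiv0$, $\sum_iz_i(0)=0$, $c>0$, $W=\rho_0+5Nc/\omega$ and $\gamma>3\Gamma W$. Every solution is defined for all $t\ge0$, keeps the power balance, and satisfies*
$$\|P(t)-P^*(t)\|_1\le4\Lambda\rho_0/c\qquad\text{for }t\ge T_0(c)+2\mathcal T(c).$$
*If the endpoints of $I(t)$ are $\kappa$-Lipschitz with $\kappa<c$, then*
$$P(t)=P^*(t)\qquad\text{for }t\ge T_0(c)+\mathcal T(c-\kappa).$$
*For constant demands and limits one may take $\kappa=\theta$.*

**Proof.** Lemma 3 verifies the hypotheses of Lemma 6 with $\rho=\rho_0$ and $t_0=T_0(c)$. Global existence follows from Lemma 5, and the last claim from Lemma 3(d). □

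#### 4.2.2. Discontinuous Price Case

The main theorem assumes neither continuity nor uniqueness of the optimal price. Choose the gains in the following order:
$$\begin{gathered}c_1>3K\rho_0,\qquad c_2>c_1+\theta+H\ell,\qquad c_3>2Nc_2,\\ \rho=\rho_0+10Nc_3/\omega,\qquad c>\rho\max\{H,4K\},\\ W=\max\{6Nc_3,\ \rho+5Nc/\omega\},\qquad\gamma>3\Gamma W.\end{gathered}\tag{17}$$

**Theorem 2.** *Let Assumptions 1–4 and (17) hold, and let $\sum_iP_i(0)=\sum_id_i(0)$. Every solution of (3)–(8) is defined for all $t\ge0$, keeps the power balance, and satisfies $P(t)=R(t)=P^*(t)$ for all $t\ge T$, where*
$$\begin{aligned}T={}&T_0(c_3)+\Theta\big(N(c_3-2Nc_2),\,\mu N^{1-\beta}\big)+\mathcal T(c_2-c_1-\theta-H\ell)\\&+2\mathcal T(c)+\mathcal T(c_1-3K\rho_0)+\mathcal T(c-H\rho).\end{aligned}\tag{18}$$
*The bound $T$ is independent of the initial state and the switching signal. It can be made arbitrarily small by the choice of gains.*

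**Proof.** Let $t_j$ be the sum of the first $j$ terms of (18), so that $t_6=T$.

*Step 1: bounds valid from time zero.* In a gap block, $|\varphi_i|\le2Nc_2<c_3$ and $|v_i|\le5c_3$. So (7) has the form (11) with $\|w\|_1\le6Nc_3$.

The signals $\operatorname{sat}\nu_i^{(n)}$ are $5c_3$-Lipschitz, and $\operatorname{sat}\chi_i$ is $c_1$-Lipschitz. Hence $o_i$ is $10c_3$-Lipschitz, and $f_i$ is $\rho/N$-Lipschitz in $t$. As in the proof of Lemma 6, the price block then satisfies (11) too.

Lemma 5 thus applies to all three blocks. Since $\chi$ is bounded, solutions are global. Also $H\ge\omega$ gives $c>c_3$, so $T_0(c)\le t_1$.

*Step 2: the gap blocks become exact.* Fix $n$ and drop the superscript. For $t\ge t_1$, sum (7) over the agents and use Lemma 5. Almost everywhere on $\{E\ne0\}$,
$$\frac{d}{dt}|E|\le-N(c_3-2Nc_2)-\mu N^{1-\beta}|E|^\beta .$$
So $e=0$ for $t\ge t_2$. Summing (7) again gives $Nv=\sum_i\varphi_i$, so the common value obeys
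$$\dot\nu=\frac1N\sum_i\varphi_i-\psi(\nu).$$
The average of the $\varphi_i$ equals $-c_2$ if $\nu>\max_ib_i$, and is at least $c_2$ if $\nu<\max_ib_i$. The function $\max_ib_i$ lies in $[-G,G]$ and is $(c_1+\theta+H\ell)$-Lipschitz. By Lemma 1(b), $\nu=\max_ib_i$ for $t\ge t_3$.

Consequently (10) holds for $t\ge t_3$, with $0\le g\le2G$.

*Step 3: the filters identify the saturated units.* Lemma 4 holds whatever the filter states are, so Lemma 6(a) applies with $t_0=t_3$. For $t\ge t_4$,
$$K|R_i-P_i^*|\le2K\Lambda\rho/c\le2G .$$
Put $\chi_i^*=\operatorname{sat}(K(P_i^*-P_i^{\rm mid}))$, which is $3K\rho_0$-Lipschitz by Lemma 3(c). The target in (5) is within $2G$ of $\chi_i^*$. Lemma 1(b) with the barriers $\chi_i^*\pm2G$ gives $|\chi_i-\chi_i^*|\le2G$ for $t\ge t_5$. Since $K\Delta/2=4G$, at all such times
$$P_i^*=P_i^{\max}\ \Rightarrow\ \chi_i\ge2G,\qquad P_i^*=P_i^{\min}\ \Rightarrow\ \chi_i\le-2G.\tag{19}$$

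*Step 4: the shifted supply is not flat at its zero.* For each $t\ge t_5$, there are a zero $\pi(t)$ of $F(\cdot,t)$ and a radius $\epsilon(t)>0$ such that
$$|F(\lambda,t)|\ge|\lambda-\pi(t)|/H\qquad\text{for }|\lambda-\pi(t)|\le\epsilon(t).\tag{20}$$
To see this, recall that every response is nondecreasing, and that $r_i$ has slope at least $1/H$ on $[\xi_i^{\min},\xi_i^{\max}]$.

Suppose first that some $P_i^*(t)$ is strictly between its limits, and take any zero $\pi$. By Lemma 4, $\pi+o_i\in(\xi_i^{\min},\xi_i^{\max})$. So agent $i$ alone gives (20).

Otherwise every unit is at a limit. Let $U$ be the set of units at their upper limits. By Assumption 2, both $U$ and its complement are nonempty. Put
$$\alpha=\max_{i\in U}\xi_i^{\max},\qquad\alpha'=\min_{i\notin U}\xi_i^{\min}.$$
Every price in $I(t)$ is at least $\alpha$ and at most $\alpha'$, so $\alpha\le\alpha'$. By (6) and (19),
$$(b_i^{(1)},b_i^{(2)})=\begin{cases}(\xi_i^{\max},-G),&i\in U,\\(-G,-\xi_i^{\min}),&i\notin U.\end{cases}$$
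Hence $g=\alpha'-\alpha$, with $o_i=0$ on $U$ and $o_i=g$ elsewhere. It follows that $\pi=\alpha$ is a zero of $F(\cdot,t)$. Just below $\pi$, a unit attaining $\alpha$ responds with slope at least $1/H$. Just above $\pi$, a unit attaining $\alpha'$ does so. This proves (20), and by monotonicity the zero is unique.

*Step 5: exact tracking.* Fix $t\ge t_5$, and let $s\ge t_5$ satisfy $H\rho|s-t|<\epsilon(t)$. Then
$$|F(\pi(s),t)|\le\rho|s-t|<\epsilon(t)/H .$$
By (20) and monotonicity, $\pi(s)$ lies within $\epsilon(t)$ of $\pi(t)$. A second use of (20) gives $|\pi(s)-\pi(t)|\le H\rho|s-t|$.

Thus $\pi$ is continuous, and its Dini derivatives are bounded by $H\rho$ at every point. It is therefore $H\rho$-Lipschitz on $[t_5,\infty)$. Lemma 6(b) with $t_0=t_5$ gives $P=R=P^*$ for $t\ge t_6$.

Finally, taking $c_1,c_2,c_3,c,\gamma$ large enough, in that order, makes every term of (18) as small as desired. □

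**Remark 3.** Theorem 2 removes the penalty, the constant demand, the symmetry of the links and the dwell time from Theorems 1 and 2 of [1]. The bounds $G$ and $\Delta$ already enter the choice of the penalty weight in [1, Eq. (11)]. The uniform curvature bound $H$ is additional, and Theorem 1 does not need it. The rate bound $\ell$ is zero when demands and limits are constant. Knowledge of the out-degree is automatic on undirected graphs.

#### 4.2.3. Feasibility During the Transient

Before time $T$, the vector $P$ is balanced and $R$ respects the limits, but neither need do both. An output stage with one more broadcast scalar $\tilde u_i$ produces a dispatch $p$ that does:
$$\begin{gathered}p_i=d_i+\tilde z_i,\qquad\dot{\tilde z}=-L(t)\tilde u,\\ \tilde u_i\in\gamma\operatorname{Sgn}(p_i-R_i)+\gamma'\big[\operatorname{Sgn}(p_i-P_i^{\max})+\operatorname{Sgn}(p_i-P_i^{\min})\big].\end{gathered}\tag{21}$$

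**Theorem 3.** *Under the hypotheses of Theorem 2, let $2\gamma'\ge A(N^2\gamma+2N\ell)$, and let $p(0)$ be feasible for (2). Then $p(t)$ is feasible for all $t\ge0$, and*
$$p(t)=P^*(t)\qquad\text{for }t\ge T+\frac{2NG}{\omega(\gamma/\Gamma-W)} .$$

**Proof.** Balance follows from $\mathbf 1^TL=0$. Put $x=p-P^{\max}$ and $M=\sum_ix_i^+$, and let $S_\pm=\{i:\pm x_i>0\}$. If $M>0$, then $S_-$ is nonempty by balance and Assumption 2. Moreover $\tilde u_i\ge2\gamma'$ on $S_+$ and $\tilde u_i\le\gamma$ on $S_-$. By Lemma 2(d), a.e. on $\{M>0\}$,
$$\dot M=\eta^T\dot x\le-\zeta^T\tilde u+2N\ell\le-2\gamma'/A+N^2\gamma+2N\ell\le0 .$$
So $M$ stays at zero. The lower limits are handled symmetrically.

Now put $x=p-R$, and define $M$ and $S_\pm$ accordingly. For $t\ge T$ we have $\sum_ix_i=0$, so both sets are nonempty unless $x=0$. Since $R_i$ respects the limits, $\tilde u_i\ge\gamma$ on $S_+$ and $\tilde u_i\le-\gamma$ on $S_-$. Also $\|\dot d-\dot R\|_1\le W$. As in (13), $\dot M\le-\gamma/\Gamma+W$ a.e. while $M>0$. Each operating range has width at most $2G/\omega$, so $M(T)\le2NG/\omega$, and the claim follows. □

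## 5. Examples

The following examples are analytical. No numerical simulation is reported.

### 5.1. A Price Jump

Take three units with limits $[0,1]$, marginal costs $p$, $p+2$ and $2p+2$, and total demand $D=1+\frac14\sin t$.

- For $D<1$, the optimizer is $(D,0,0)$ and the price is $D$.
- For $D>1$, the optimizer is $(1,\frac23(D-1),\frac13(D-1))$ and the price is $2+\frac23(D-1)$.

The price jumps between $1$ and $2$ twice per period. So no dispatch of the form $r(\nu(t),t)$, with a continuous common price $\nu$, is eventually exact.

Assumptions 2–4 hold with $G=4$ and $\Delta=1$. Once $R=P^*$, Lemma 1(b) gives $\chi=\chi^*$ after a further fixed time, and the offsets are then $(0,1,1)$. The shifted price equals $D$ for $D\le1$ and $1+\frac23(D-1)$ for $D\ge1$, which is Lipschitz in time.

### 5.2. Necessity of the Factor $\Gamma$

Consider any algorithm with $P=d+z$ and $\dot z=-Lu$. Fix a graph and a pair $i,j$ attaining $\Gamma$. Take marginal costs $p$ and limits $[-1,1]$. Let $d_i=-d_j$ be a triangular wave of slope $\pm\ell$, with all other demands zero.

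Then $P^*=0$, and exact tracking forces $Lu=\pm\ell(\mathbf 1_i-\mathbf 1_j)$. Hence $\|u\|_\infty\ge\ell\,\Gamma$ a.e. In Theorem 2, $\|u\|_\infty\le\gamma$ after time $T$, and any $\gamma>3\Gamma W$ is allowed, with $W$ independent of the edges. For given $N$ and data bounds with $\ell>0$, the linear dependence on $\Gamma$ is therefore optimal in this class.

This factor can be exponential in $N$. Take the directed cycle $1\to2\to\dots\to2m\to1$. Add the edges $k\to1$ for $2\le k\le m$ and $k\to m+1$ for $m+2\le k\le2m$. If $Lv=\mathbf 1_1-\mathbf 1_{m+1}$, then $v_m=2^{1-m}v_1$ and $v_{2m}=2^{1-m}v_{m+1}$. Identity (1) gives $v_m-v_{2m}=1$, so $\Gamma\ge2^{m-2}$.

### 5.3. Loss of Connectivity

Suppose no edge enters a nonempty proper set $U$ during $[t_0,t_0+h]$. Use the costs and limits of Section 5.2. Let all demands be zero except
$$d_j(t)=\pm\min\{\ell(t-t_0)^+,1\}$$
for one agent $j\notin U$. Under a causal distributed algorithm, the agents in $U$ cannot distinguish the two signs up to time $t_0+h$. Since $P_i^*=d_j/N$, their error at that time is at least $\min\{\ell h,1\}/N$ for one of the signs.

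If such outages occur arbitrarily late and $\ell>0$, no algorithm has a fixed settling time for all admissible data. Thus the extension to jointly connected graphs proposed in [1, Remark 11] cannot retain exact FXT tracking of moving demands.

## 6. Conclusion

Under Assumptions 1–4 and initial power balance, the constrained TV RMP can be solved exactly in fixed time over arbitrarily switching, strongly connected, unbalanced digraphs. The message size is independent of the number of agents. Price jumps are handled by closing gaps between marginal costs in a way that preserves the optimizer, and an output stage keeps a feasible initial dispatch feasible.

The results concern ideal continuous-time relays and require strong convexity and known global bounds. The gains in (17) are conservative, and they are not claimed to be smaller than those of [1] on undirected graphs. Sampled or delayed links, merely convex costs and several coupled resources are not treated here.

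## Appendix A

**Table A1.** Main notation.

| Symbol | Meaning |
|---|---|
| $L,\ \Gamma,\ A$ | Out-degree Laplacian and network constants |
| $\omega,\ H,\ G$ | Curvature bounds and marginal cost bound |
| $\theta,\ \ell,\ \Delta$ | Rate bounds of the data and minimum range width |
| $r_i,\ R_i$ | Response function and its current value |
| $e_i,\ \nu_i,\ u_i$ | Mismatch, value and transfer signal of a block |
| $\chi_i,\ g,\ o_i$ | Position filter, marginal cost gap and offset |
| $I(t),\ \pi(t)$ | Set of optimal prices and shifted price |
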